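\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,bbm,hyperref}

\newcommand{\CoVaR}{\operatorname{CoVaR}^{=}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eb}{\bar e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{CoVaR-based portfolio selection in equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Gaussian market in which each investor minimizes CoVaR for a target return, the stress variable being an index of the investors' own portfolios. The Markowitz portfolios always form an equilibrium. In a connected system, at any significance levels, they are the only equilibrium for all non-constant targets if and only if everybody uses the same index. For reversible index weights we give an exact uniqueness criterion, which on efficient targets has a sharp threshold at $\alpha=\beta$. Examples exhibit the other equilibria.
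\end{abstract}

\end{frontmatter}

\section{Introduction}

What happens if all investors minimize CoVaR? For the variance the answer is classical. The optimal portfolios of \cite{M52} fill a straight line, the \textbf{critical line}, computed by \cite{merton}. An average of points of a line lies on that line. Hence the market portfolio is itself a minimum-variance portfolio, and the capital asset pricing model (CAPM) of \cite{Black72} follows. Under normality, value-at-risk leads to the same line \citep{AB02}.

The measure of \cite{AB16},
\[
\CoVaR_{\alpha,\beta}(X\mid Y)=\VaR_\beta\big(X\mid Y=-\VaR_\alpha(Y)\big),
\]
behaves differently. Let $R\sim\mathcal N(\mu,\Sigma)$ be the returns on $n\geq3$ assets, with $\Sigma$ positive definite and $\mu$ not parallel to $\one=(1,\dots,1)\T$. For a given portfolio $y$ consider the problem
\begin{equation}\label{problem}
\left\{\begin{array}{l}
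\CoVaR_{\alpha,\beta}(x\T R\mid y\T R)\rightarrow\min\\
x\T\mu=E\\
x\T\one=1
\end{array}\right.
\end{equation}
\cite{Z17,Z18} solved it with a single asset in the role of $y$. She found that there may be no solution, and that otherwise the solutions generically form a \emph{polyline} with a corner at $y$. A polyline is not closed under averaging, so Black's argument breaks down. Moreover, the natural stress variable is the market or a sector of it, and this consists of the very portfolios being chosen.

Later work changed the risk measure or the stress event. \cite{CR22} use the expected tail loss given market distress, and split the optimum into the Markowitz portfolio and a systemic correction. \cite{JZ24} prove solvability for small $\beta$ when the stress event is $Y\leq-\VaR_\alpha(Y)$. These are problems of one investor facing a given stress variable, and we know of no treatment in which that variable is endogenous. Endogenous benchmarks do occur in games of relative performance \citep{ET15,LZ19,SXZ25}, where the criterion is a utility or a mean-variance functional. In particular, \cite{DKK04} showed that concern for relative wealth can sustain undiversified equilibria.

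Here each investor solves \eqref{problem} with $y$ a weighted average of the investors' portfolios. We determine the weights for which this forces everybody back onto the critical line. A common index does so, and then the systemic correction vanishes and the CAPM holds. No other connected system of indices does so for all targets (Theorem~\ref{th1}). For reversible weights we decide uniqueness for each target vector and each choice of levels (Theorem~\ref{th2}).

Two methods are borrowed. The degree argument in the proof of Theorem~\ref{th1} is that of \cite{K64}. The use of a potential in Theorem~\ref{th2}, and the role of the lowest eigenvalue, follow the analysis of network games by \cite{BKD14}.

\section{Stress given exogenously}

Throughout, $\alpha,\beta\in(0,1/2)$, and
\[
a=-\Phi^{-1}(\alpha)>0,\qquad b=-\Phi^{-1}(\beta)>0,\qquad k=a/b .
\]
Thus $k\geq1$ means $\alpha\leq\beta$. Put $\langle x,y\rangle=x\T\Sigma y$, so that $\|x\|$ is the standard deviation of $x\T R$. The Gaussian formula of \cite{MS14} reads
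\begin{equation}\label{formula}
\CoVaR_{\alpha,\beta}(x\T R\mid y\T R)
=-x\T\mu+a\frac{\langle x,y\rangle}{\|y\|}
+b\sqrt{\|x\|^2-\frac{\langle x,y\rangle^2}{\|y\|^2}} .
\end{equation}

The elements of $Z=\{z\in\R^n: z\T\one=z\T\mu=0\}$ will be called \textbf{bets}. They cost nothing and have zero expected return. Note that $\dim Z=n-2\geq1$. Let $x_*$ be the global minimum-variance portfolio, and choose the unit of return so that $\|x_*\|=1$. Complete $x_*$ to an orthonormal basis $x_*,v$ of $Z^\perp=\operatorname{span}(\Sigma^{-1}\one,\Sigma^{-1}\mu)$, with $v\T\mu>0$. Then $v\T\one=0$, and every portfolio has a unique representation
\[
x=x_*+e\,v+z,\qquad e\in\R,\ z\in Z,\qquad \|x\|^2=1+e^2+\|z\|^2 .
\]
The number $e$ is an increasing affine function of the expected return, and we call it the \textbf{target}. The critical line is $\{z=0\}$. Its mean-variance efficient half is given by $e\geq0$, so such targets are called \textbf{efficient}.

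\begin{lemma}\label{best}
Consider problem \eqref{problem} with target $e$ and $y=x_*+\eb v+w$, $w\in Z$. Put $\delta=e-\eb$, $s=\sqrt{1+\eb^2}$ and
\begin{equation}\label{mdef}
m(r)=1+\frac1{s^2}\left(\delta\eb-k|\delta|\sqrt{\frac{s^2+r^2}{s^2-k^2r^2}}\right),\qquad 0\leq r<s/k .
\end{equation}
\begin{enumerate}
\item If $\|w\|<s/k$, the unique optimal bet is $z=m(\|w\|)\,w$.
\item If $\|w\|=s/k$ and $\delta=0$, the optimal bets are $z=(1-\lambda)w$, $\lambda\geq0$.
\item In all other cases there is no solution.
\end{enumerate}
\end{lemma}

Apart from the boundary case, this is the theorem of \cite{Z17} in different coordinates. The inequality $\|w\|<s/k$ is her condition $\Delta>0$, and the term $|\delta|$ produces the corner of her polyline. A short proof is included in the Appendix.

\section{Stress given by the investors' portfolios}

There are $N\geq2$ investors. Investor $i$ has a target $e_i$ and levels $\alpha_i,\beta_i$, with ratio $k_i=a_i/b_i$. He holds the portfolio $x_i=x_*+e_iv+z_i$ and conditions on the distress of the \textbf{index}
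\[
y_i=\sum_{j=1}^NP_{ij}\,x_j .
\]
The matrix $P$ has nonnegative entries and unit row sums. We always assume that it is irreducible, which is what we mean by a connected system. Let $\pi>0$ be its stationary probability vector and let $\Pi=\diag(\pi)$.

A profile $(x_1,\dots,x_N)$ is an \textbf{equilibrium} if each $x_i$ solves \eqref{problem} with $y=y_i$ and with the target and levels of investor $i$. The index is taken as given, as prices are in a competitive market. If $P$ has zero diagonal, this is a Nash equilibrium. If $P_{ii}>0$, one should think of $i$ as a sector of small identical investors.

From now on $e=(e_1,\dots,e_N)\T$. We write
\[
\eb=Pe,\qquad \delta=e-\eb,\qquad s_i=\sqrt{1+\eb_i^2},\qquad w_i=\sum_jP_{ij}z_j .
\]
Let $m_i$ be the function \eqref{mdef} of investor $i$, and put
\begin{equation}\label{Mdef}
M_i=m_i(0)=1+\frac{\delta_i\eb_i-k_i|\delta_i|}{1+\eb_i^2},\qquad M=\diag(M_1,\dots,M_N).
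\end{equation}
By Lemma~\ref{best}, the \textbf{Markowitz profile} $z_1=\dots=z_N=0$ is always an equilibrium. We ask when the following holds:
\begin{equation}
\text{the Markowitz profile is the only equilibrium.}\tag{U}
\end{equation}
Under (U) the market portfolio $y$, that is, the wealth-weighted average of the $x_i$, lies on the critical line. If $y\neq x_*$, the expected returns $\mu_j$ are then an affine function of the covariances $(\Sigma y)_j$, which is Black's CAPM.

Constant target vectors have to be excluded. For them every investor can sit at the corner of his polyline, and any small bet held by everybody is an equilibrium. By irreducibility, $e$ is non-constant exactly when $\delta\neq0$.

\begin{theorem}\label{th1}
If all rows of $P$ are equal, then \textup{(U)} holds for all levels and all non-constant $e$. If they are not all equal, then:
\begin{enumerate}
\item for every choice of levels, \textup{(U)} fails for some non-constant $e$;
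\item for some levels common to all investors, \textup{(U)} fails for some non-constant $e\geq0$.
\end{enumerate}
\end{theorem}

The matrix $P$ is \textbf{reversible} if $\Pi P$ is symmetric. Its eigenvalues are then real. This is the case when the index weights are proportional to symmetric mutual exposures. It covers the value-weighted market, the market without oneself, and fixed blends of one's own sector with the market.

\begin{theorem}\label{th2}
Let $P$ be reversible and $e$ non-constant. Then \textup{(U)} holds if and only if the symmetric matrix
\[
\Delta_P=\Pi P-P\T\Pi MP
\]
is positive semidefinite. If it is not, there is $t\in\R^N\setminus\{0\}$ such that $z_i=t_i\zeta$ is an equilibrium for every unit bet $\zeta$. In particular:
\begin{enumerate}
\item If $P$ has a negative eigenvalue, then at any levels \textup{(U)} fails whenever $\max_ie_i-\min_ie_i$ is small enough.
\item If $P$ has no negative eigenvalue and $\alpha_i\leq\beta_i$ for all $i$, then \textup{(U)} holds for all non-constant $e\geq0$.
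\item For any common levels $\alpha>\beta$ and any $\theta\in(0,1)$, there are a reversible $2\times2$ matrix $P$ with eigenvalues $1,\theta$ and a non-constant $e\geq0$ for which \textup{(U)} fails.
\end{enumerate}
\end{theorem}

Thus for $\alpha\leq\beta$ the reversible systems that enforce the Markowitz profile on efficient targets are exactly those without negative eigenvalues, and this is false for every pair $\alpha>\beta$. Both theorems are proved in the Appendix. In the following examples $\zeta$ is any unit bet.

\subsection{Example 1}

Two investors with common levels and $e_1\neq e_2$ condition on each other, so that $y_1=x_2$ and $y_2=x_1$. Their Markowitz portfolios have correlation
\[
\rho=\frac{1+e_1e_2}{\sqrt{(1+e_1^2)(1+e_2^2)}}<1 .
\]
Suppose that $\rho>(a^2-b^2)/(a^2+b^2)$, and define $t>0$ and the bets by
\[
1+t^2=\frac{(1+\rho)(a^2+b^2)}{2a^2},\qquad
z_1=t\sqrt{1+e_1^2}\,\zeta,\qquad z_2=-t\sqrt{1+e_2^2}\,\zeta .
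\]
Then $\|w_i\|=ts_i$, $kt<1$ and $k^2(1+t^2)/(1-k^2t^2)=(1+\rho)/(1-\rho)$. Formula \eqref{mdef} gives $m_1(ts_1)=-s_2/s_1$ and $m_2(ts_2)=-s_1/s_2$, so this is an equilibrium.

The two returns have correlation $(a^2-b^2)/(a^2+b^2)$, whatever the market and the targets. For $\alpha=\beta$ this equilibrium exists for all distinct efficient targets. The returns are then independent, and each has $1+\rho$ times the minimal variance.

\subsection{Example 2}

Two sectors own the shares $\pi=(1/4,3/4)\T$ of the market. Each gives weight $2/3$ to itself and $1/3$ to the market:
\[
P=\begin{pmatrix}3/4&1/4\\1/12&11/12\end{pmatrix},\qquad
e=\begin{pmatrix}4\\0\end{pmatrix},\qquad
\eb=\begin{pmatrix}3\\1/3\end{pmatrix}.
\]
The eigenvalues of $P$ are $1$ and $2/3$, so (U) holds for $a\geq b$. Now take $a=1$, $b=3$ and
\[
z_1=\tfrac54\sqrt{10}\,\zeta,\qquad z_2=\tfrac14\sqrt{10}\,\zeta .
\]
Then $w_1=\sqrt{10}\,\zeta$, $w_2=\frac13\sqrt{10}\,\zeta$, $m_1(\|w_1\|)=5/4$ and $m_2(\|w_2\|)=3/4$. Hence this is an equilibrium. Both sectors bet in the same direction. The market portfolio has target $1$ and variance $9/2$, whereas the minimal variance at this target is $2$. So the CAPM fails.

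\subsection{Example 3}

Each of $N\geq3$ investors conditions on the rest of the system: $P_{ii}=0$ and $P_{ij}=1/(N-1)$ for $j\neq i$. Assume $k_i\leq2$ for all $i$, which includes $\alpha=\beta$. For large $N$ the index weights are close to common ones. Nevertheless (U) fails for \emph{every} non-constant $e\geq0$.

Indeed, let $e_N$ be a largest target. For $i=1,2$ we have $0\leq e_i\leq(N-1)\eb_i$. Hence $|\delta_i|\leq(N-2)\eb_i$ and
\[
M_i=\frac{1+e_i\eb_i-k_i|\delta_i|}{1+\eb_i^2}>-(N-2).
\]
The vector $t=(1,-1,0,\dots,0)\T$ satisfies $Pt=-t/(N-1)$, and therefore
\[
t\T\Delta_Pt=-\frac{2(N-1)+M_1+M_2}{N(N-1)^2}<0 .
\]

\section{Appendix: proofs and auxiliary results}

\subsection{Proof of Lemma \ref{best}}

Put $\tau=\delta\eb/s^2$ and $q=\delta v-\tau(x_*+\eb v)$. The vector $q$ is orthogonal to $y$ and to $Z$, and $\|q\|=|\delta|/s$. The admissible portfolios are
\[
x=(1+\tau)y+q+z',\qquad z'=z-(1+\tau)w\in Z .
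\]
If $w=0$, then \eqref{formula} equals a constant plus $b\sqrt{\delta^2/s^2+\|z'\|^2}$, so $z=0$ is the unique solution.

Let $r=\|w\|>0$. Write $z'=\xi\,\|y\|\,w/(rs)+z''$ with $\xi\in\R$ and $z''\perp w$. Since $\|y\|^2=s^2+r^2$, expression \eqref{formula} equals a constant plus
\[
b\left(\kappa\xi+\sqrt{\delta^2/s^2+\|z''\|^2+\xi^2}\right),\qquad \kappa=kr/s .
\]
A minimizer must have $z''=0$. For $\kappa<1$ the unique minimum is at
\[
\xi=-\frac{\kappa|\delta|}{s\sqrt{1-\kappa^2}},
\]
which gives \eqref{mdef}. For $\kappa=1$ the infimum is $0$, and it is attained exactly when $\delta=0$ and $\xi\leq0$. For $\kappa>1$ the infimum is $-\infty$. \hfill$\square$

\medskip
The function $m$ is strictly decreasing if $\delta\neq0$, and equal to $1$ if $\delta=0$. Consequently, in any equilibrium
\begin{equation}\label{slack}
z_i=(M_i-\lambda_i)w_i,\qquad \lambda_i\geq0,
\end{equation}
where $\lambda_i>0$ whenever both $\delta_i\neq0$ and $w_i\neq0$.

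\subsection{Two lemmas about a determinant}

Let $A=I-P+\one\pi\T$, so that $A\one=\one$ and $\pi\T A=\pi\T$. This matrix is invertible. Indeed, $At=0$ gives $\pi\T t=0$ and $t=Pt$, so $t$ is constant and hence zero. Note that $(I-P)A^{-1}=I-\one\pi\T$. Put
\[
H=PA^{-1}\Pi^{-1},\qquad D=\frac{\det(I-MP)}{\det A},\qquad T_i=\pi_i(1-M_i).
\]

We parametrize targets by $u=\Pi\delta$, whose entries sum to zero, and by a constant $c$. For any $u$ with $\one\T u=0$ and any $c\in\R$, the vector $e=A^{-1}\Pi^{-1}u+c\one$ has $\Pi\delta=u$. Every target vector arises in this way, and
\begin{equation}\label{param}
\eb=Hu+c\one,\qquad T_i=\frac{k_i|u_i|-u_i\eb_i}{1+\eb_i^2}.
\end{equation}
The vector $e$ is non-constant if $u\neq0$. For fixed $u$ it is nonnegative when $c$ is large.

\begin{lemma}\label{det}
With $T=\diag(T_1,\dots,T_N)$,
\begin{equation}\label{border}
D=\det\begin{pmatrix}I+TH&-T\one\\ \one\T&0\end{pmatrix}.
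\end{equation}
The right side is unchanged if $H_{ij}$ is replaced by $H_{ij}+p_i+q_j$, for arbitrary numbers $p_i,q_j$. It is also unchanged if the row and column of an index $i$ with $T_i=0$ are deleted. As $T\to0$, we have $D=\sum_iT_i+O(\max_iT_i^2)$.
\end{lemma}

\noindent\emph{Proof.} From $I-MP=I-P+\Pi^{-1}TP$ we get
\[
\Pi(I-MP)A^{-1}\Pi^{-1}=I+TH-\pi\one\T .
\]
By Schur's formula,
\[
D=\det\begin{pmatrix}I+TH&\pi\\ \one\T&1\end{pmatrix}.
\]
Subtract from the last column the combination of the others with weights $\pi_j$. Since $H\pi=\one$, this gives \eqref{border}.

The change of $H$ adds multiples of the last row to the other rows, and multiples of the last column to the other columns. If $T_i=0$, row $i$ is the $i$-th unit vector. For small $T$, Schur's formula gives $D=\det(I+TH)\cdot\one\T(I+TH)^{-1}T\one$, and the expansion follows. \hfill$\square$

\begin{lemma}\label{degree}
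Fix the levels. If $D<0$ for a non-constant $e$, then \textup{(U)} fails for the targets $\varepsilon e$, for some $\varepsilon\in(0,1]$.
\end{lemma}

\noindent\emph{Proof.} By \eqref{param} and Lemma~\ref{det}, the targets $\varepsilon e$ give
\[
D=\varepsilon\sum_ik_i|u_i|+O(\varepsilon^2).
\]
So $D>0$ at some $\varepsilon_0\in(0,1)$. Using the functions $m_i$ that belong to the targets $\varepsilon e$, define
\[
\Psi_\varepsilon(t)_i=t_i-m_i\big(|(Pt)_i|\big)\,(Pt)_i,\qquad t\in C=[-r,r]^N,\quad 0<r<1/\max_ik_i .
\]
As $s_i\geq1$, this map is well defined and continuous in $(\varepsilon,t)\in[\varepsilon_0,1]\times C$. It vanishes at $t=0$, and its derivative there is $I-MP$.

For small $r$, the maps $\Psi_{\varepsilon_0}$ and $\Psi_1$ have no other zero in $C$. Their Brouwer degrees are the signs of $\det(I-MP)$, which are opposite. By homotopy invariance, some $\Psi_\varepsilon$ vanishes at a point $t$ of the boundary of $C$. By Lemma~\ref{best}, $z_i=t_i\zeta$ is then an equilibrium for any unit bet $\zeta$, and $t\neq0$. \hfill$\square$

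\subsection{Proof of Theorem \ref{th1}}

Suppose that all rows of $P$ are equal, hence equal to $\pi\T$. Then $\eb_i$ does not depend on $i$, all $w_i$ equal $w=\sum_j\pi_jz_j$, and $\sum_i\pi_i\delta_i=0$. Averaging \eqref{slack} with weights $\pi_i$ gives
\[
\sum_i\pi_i\left(\frac{k_i|\delta_i|}{1+\eb_i^2}+\lambda_i\right)w=0 .
\]
The coefficient is positive because $\delta\neq0$. So $w=0$, and all $z_i$ vanish by \eqref{slack}.

Now suppose that the rows are not all equal. By Lemma~\ref{degree}, it suffices to achieve $D<0$ with $u\neq0$. For part 1 this must be done at prescribed levels. For part 2 it must be done with $e\geq0$ and a common ratio $k>0$ of our choice. Put
\[
h_{ij}=H_{ii}+H_{jj}-H_{ij}-H_{ji}.
\]

\medskip\noindent\emph{Case 1: some $h_{ij}$ is nonzero}, say $h=h_{12}\neq0$. Take $u=(u_1,-u_1,0,\dots,0)\T$ with $u_1>0$. By \eqref{param}, $\eb_1-\eb_2=hu_1$, and $T_i=0$ for $i>2$. Lemma~\ref{det} lets us keep only the indices $1,2$ and replace $H$ by $\diag(h,0)$. Thus $D=T_1+T_2+hT_1T_2$. Substituting $T_1=u_1(k_1-\eb_1)/s_1^2$ and $T_2=u_1(k_2+\eb_2)/s_2^2$, we obtain
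\begin{equation}\label{two}
\frac{s_1^2s_2^2}{u_1}\,D=(k_1+k_2)(1+\eb_1\eb_2)+(k_1k_2-1)(\eb_1-\eb_2).
\end{equation}

For part 1, choose $c$ so that $\eb_1=-\eb_2=hu_1/2$. The right side of \eqref{two} tends to $-\infty$ as $u_1\to\infty$.

For part 2, fix $u_1$ and $c$ with $e\geq0$. The right side is negative for small $k$ if $h>0$, and for large $k$ if $h<0$.

\medskip\noindent\emph{Case 2: all $h_{ij}$ vanish.} Then the matrix
\[
K_{ij}=H_{ij}-H_{iN}-H_{Nj}+H_{NN}
\]
is antisymmetric, and its last row and column vanish. When $\one\T u=0$, the vectors $Hu$ and $Ku$ differ by a multiple of $\one$. If $K$ were zero, \eqref{param} would make $Pe$ constant for every $e$, and the rows of $P$ would be equal. So $K\neq0$, and in particular $N\geq3$. After renumbering the investors, with $N$ becoming $3$, the leading $3\times3$ block of $K$ is
\[
\begin{pmatrix}0&\omega&0\\-\omega&0&0\\0&0&0\end{pmatrix},\qquad\omega>0 .
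\]

Let $u$ be supported on $\{1,2,3\}$ and write $\xi=(\eb_1,\eb_2,\eb_3)$. By \eqref{param}, $\xi$ is $(\omega u_2,-\omega u_1,0)$ plus an arbitrary constant vector. Hence every $\xi\in\R^3$ can be obtained, by taking
\[
\omega(u_1,u_2,u_3)=\nu:=(\xi_3-\xi_2,\ \xi_1-\xi_3,\ \xi_2-\xi_1).
\]
Lemma~\ref{det}, with the above block in place of $H$, gives $D=T_1+T_2+T_3+\omega^2T_1T_2T_3$. Equivalently,
\begin{equation}\label{three}
\omega D=S_1+S_2+S_3+S_1S_2S_3,\qquad S_j=\frac{k_j|\nu_j|-\nu_j\xi_j}{1+\xi_j^2}.
\end{equation}
We shall use the polynomial identities
\begin{equation}\label{ident}
\begin{gathered}
\sum_j\nu_j\xi_j=0,\qquad \sum_j\nu_j\xi_j^3=-\nu_1\nu_2\nu_3(\xi_1+\xi_2+\xi_3),\\
\nu_1\xi_2\xi_3+\nu_2\xi_3\xi_1+\nu_3\xi_1\xi_2=-\nu_1\nu_2\nu_3 .
\end{gathered}
\end{equation}

For part 1, let all $\xi_j$ be nonzero and replace $(\xi,\nu)$ by $(L\xi,L\nu)$, with $L\to\infty$. Then
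\[
S_j=-\frac{\nu_j}{\xi_j}+\frac{k_j|\nu_j|}{L\xi_j^2}+O(L^{-2}).
\]
The term of order zero in \eqref{three} vanishes by the last identity in \eqref{ident}. Since $\xi_2\xi_3+\nu_2\nu_3=\xi_1(\xi_2+\xi_3-\xi_1)$, and cyclically, the next term gives
\[
\lim_{L\to\infty}L\omega D=\frac1{\xi_1\xi_2\xi_3}\sum_{j=1}^3k_j|\nu_j|\,(\xi_1+\xi_2+\xi_3-2\xi_j).
\]
For $\xi=(\eta-1,\eta,\eta+1)$ this limit equals
\[
\frac{k_1(\eta+2)+2k_2\eta+k_3(\eta-2)}{\eta(\eta^2-1)} .
\]
The numerator is strictly increasing in $\eta$, so it is positive at $\eta=1/2$ or negative at $\eta=-1/2$. The denominator is negative at $1/2$ and positive at $-1/2$. Thus one of these two values of $\eta$ gives $D<0$ for large $L$.

For part 2, set $k_1=k_2=k_3=0$ in \eqref{three}. Clearing denominators and using \eqref{ident}, we get
\[
\omega D\prod_{j=1}^3(1+\xi_j^2)=-\nu_1\nu_2\nu_3(\xi_1+\xi_2+\xi_3).
\]
Take $\nu=(-1,-1,2)$, and take $c$ so large that $e\geq0$ and $\xi_1+\xi_2+\xi_3>0$. Then $D<0$ at $k=0$, and by continuity also for small $k>0$. \hfill$\square$

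\subsection{Proof of Theorem \ref{th2}}

The matrix $P$ is self-adjoint for the inner product $(t,t')_\pi=t\T\Pi t'$, and
\[
t\T\Delta_Pt=(t,Pt)_\pi-(Pt,MPt)_\pi .
\]

\noindent\emph{Sufficiency.} Let $\Delta_P$ be positive semidefinite and consider an equilibrium. By \eqref{slack},
\[
0\leq\sum_{i,j}(\Delta_P)_{ij}\langle z_i,z_j\rangle
=\sum_i\pi_i\langle z_i-M_iw_i,w_i\rangle=-\sum_i\pi_i\lambda_i\|w_i\|^2 .
\]
Hence $\lambda_iw_i=0$ for all $i$. If $\delta_i\neq0$, this forces $w_i=0$ and $z_i=0$. If $\delta_i=0$, then $M_i=1$ and $z_i=\sum_jP_{ij}z_j$. So each coordinate of $i\mapsto z_i$ vanishes on a nonempty set and is $P$-harmonic outside it. By irreducibility and the maximum principle, it vanishes everywhere.

\medskip\noindent\emph{Necessity.} For real $p$ with $|p|\leq s_i/k_i$ put
\[
G_i(p)=\int_0^{|p|}\big(M_i-m_i(r)\big)\,r\,dr,
\]
and let $G_i=+\infty$ elsewhere. The integrand is nonnegative, nondecreasing and integrable. So $G_i$ is convex and continuous on its closed interval, and $G_i(p)=O(p^4)$ near $0$. At the endpoints its subdifferential is empty if $\delta_i\neq0$, and is the outward half-line if $\delta_i=0$. Lemma~\ref{best} therefore says that, for a unit bet $\zeta$ and $w_i=p\zeta$, the optimal bets of investor $i$ are exactly
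\begin{equation}\label{sub}
(M_ip-g)\,\zeta,\qquad g\in\partial G_i(p).
\end{equation}

Let $V$ be the range of $P$. Its orthogonal complement for $(\cdot,\cdot)_\pi$ is $\ker P$, and the restriction $P_V$ of $P$ to $V$ is invertible. Consider
\[
F(p)=\tfrac12\big(p,\,P_V^{-1}p-Mp\big)_\pi+\sum_i\pi_iG_i(p_i),\qquad p\in V .
\]
At $p=Pt$ the quadratic part equals $\frac12t\T\Delta_Pt$. If $\Delta_P$ is not positive semidefinite, then $F$ takes negative values near $0$. Since $F$ is continuous on its compact effective domain, it attains its minimum at some $p\neq0$.

The subspace $V$ meets the interior of the box $\prod_i[-s_i/k_i,s_i/k_i]$, so the sum rule for subdifferentials applies \citep[Theorem~23.8]{R70}. The first-order condition at $p$ gives $g_i\in\partial G_i(p_i)$ with
\[
P_V^{-1}p-Mp+g\in\ker P .
\]
Put $t=Mp-g$. Then $Pt=p$, and in particular $t\neq0$. By \eqref{sub}, $z_i=t_i\zeta$ is an equilibrium.

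\medskip\noindent\emph{Part 1.} Let $Pt=\theta t$ with $\theta<0$ and $t\neq0$. Then
\[
t\T\Delta_Pt=\theta(t,t)_\pi-\theta^2(t,Mt)_\pi,
\]
which is negative if all $M_i\geq0$. By \eqref{Mdef}, $|M_i-1|\leq(k_i+\frac12)|\delta_i|$. So all $M_i$ are nonnegative when the targets are close enough to each other.

\medskip\noindent\emph{Part 2.} Put $B_i=(1+e_i)/(1+\eb_i)$ and $B=\diag(B_1,\dots,B_N)$. Since $\eb_i\geq0$ and $k_i\geq1$,
\[
M_i-B_i=\frac1{1+\eb_i^2}\left(\delta_i\,\frac{\eb_i-1}{\eb_i+1}-k_i|\delta_i|\right)\leq0 .
\]
The nonnegative matrix $BP$ fixes the positive vector $\one+e$, so its spectral radius is $1$. Let $P^{1/2}$ be the positive semidefinite square root of $P$ for $(\cdot,\cdot)_\pi$. The self-adjoint operator $P^{1/2}BP^{1/2}$ has the same eigenvalues as $BP$, so none of them exceeds $1$. Testing it on $P^{1/2}t$ gives
\[
(Pt,MPt)_\pi\leq(Pt,BPt)_\pi\leq(t,Pt)_\pi .
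\]
Hence $\Delta_P$ is positive semidefinite.

\medskip\noindent\emph{Part 3.} Here $k<1$. Take
\[
\pi=(\varepsilon^2,1-\varepsilon^2)\T,\qquad P=\theta I+(1-\theta)\one\pi\T,\qquad e=(1/\varepsilon,0)\T .
\]
Then $u_1>0$, $\eb_2=(1-\theta)\varepsilon$ and $\eb_1-\eb_2=\theta/\varepsilon$. As $\varepsilon\to0$, the product $\eb_1\eb_2$ stays bounded, so \eqref{two} gives $D<0$ for small $\varepsilon$. Since $\Delta_P=\Pi P(I-MP)$ and $\det A=1-\theta$, we have
\[
\det\Delta_P=\pi_1\pi_2\,\theta(1-\theta)\,D<0 .
\]
So $\Delta_P$ is not positive semidefinite. \hfill$\square$

\subsection{Additional remarks}

The matrix $MP$ is the derivative of the best-response map at the Markowitz profile. If $P$ is reversible and has no negative eigenvalue, then $MP$ has the same eigenvalues as $P^{1/2}MP^{1/2}$. By Theorem~\ref{th2}, for non-constant $e$ property (U) then fails exactly when one of them exceeds $1$. In such systems, including Example~2, the Markowitz profile is unstable under repeated reoptimization as soon as another equilibrium exists.

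The proofs use only the form of \eqref{formula} with $a,b>0$. Read as statements about the ratios $k_i$, with $k_i\geq1$ in place of $\alpha_i\leq\beta_i$, the theorems therefore hold for any risk measure of this form. One example is the expected shortfall given $Y=-\VaR_\alpha(Y)$, as in \cite{CR22}, for which $b$ becomes $\Phi'(\Phi^{-1}(\beta))/\beta$. Another is $\CoVaR_{\alpha,\beta}$ for elliptical returns with finite variance and a positive continuous density.

\section{Future research}

For non-reversible $P$, Lemma~\ref{degree} finds a failure of (U) somewhere on a segment of targets, and we have no criterion for a single target vector. We also do not know which non-reversible systems enforce (U) on efficient targets when $\alpha\leq\beta$. A ban on short sales would restore solvability of \eqref{problem}, but the optimal bet would no longer be a multiple of $w$. Finally, the stress event $Y\leq-\VaR_\alpha(Y)$ does not lead to a formula of type \eqref{formula}. Is the common index singled out in that model too?

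\begin{thebibliography}{99}

\bibitem[Adrian and Brunnermeier(2016)]{AB16}
Adrian, T., Brunnermeier, M.K., 2016. CoVaR. American Economic Review 106, 1705--1741.

\bibitem[Alexander and Baptista(2002)]{AB02}
Alexander, G.J., Baptista, A.M., 2002. Economic implications of using a mean-VaR model for portfolio selection: a comparison with mean-variance analysis. Journal of Economic Dynamics and Control 26, 1159--1193.

\bibitem[Black(1972)]{Black72}
Black, F., 1972. Capital market equilibrium with restricted borrowing. Journal of Business 45, 444--455.

\bibitem[Bramoull\'e et~al.(2014)]{BKD14}
Bramoull\'e, Y., Kranton, R., D'Amours, M., 2014. Strategic interaction and networks. American Economic Review 104, 898--930.

\bibitem[Capponi and Rubtsov(2022)]{CR22}
Capponi, A., Rubtsov, A., 2022. Systemic risk-driven portfolio selection. Operations Research 70, doi:10.1287/opre.2021.2234.

\bibitem[DeMarzo et~al.(2004)]{DKK04}
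DeMarzo, P.M., Kaniel, R., Kremer, I., 2004. Diversification as a public good: community effects in portfolio choice. Journal of Finance 59, 1677--1716.

\bibitem[Espinosa and Touzi(2015)]{ET15}
Espinosa, G.-E., Touzi, N., 2015. Optimal investment under relative performance concerns. Mathematical Finance 25, 221--257.

\bibitem[Jaworski and Zalewska(2024)]{JZ24}
Jaworski, P., Zalewska, A., 2024. Portfolio selection based on modified CoVaR in Gaussian framework. Mathematics 12, 3766.

\bibitem[Krasnosel'skii(1964)]{K64}
Krasnosel'skii, M.A., 1964. Topological Methods in the Theory of Nonlinear Integral Equations. Pergamon Press.

\bibitem[Lacker and Zariphopoulou(2019)]{LZ19}
Lacker, D., Zariphopoulou, T., 2019. Mean field and $n$-agent games for optimal investment under relative performance criteria. Mathematical Finance 29, 1003--1038.

\bibitem[Mainik and Schaanning(2014)]{MS14}
Mainik, G., Schaanning, E., 2014. On dependence consistency of CoVaR and some other systemic risk measures. Statistics \& Risk Modeling 31, 49--77.

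\bibitem[Markowitz(1952)]{M52}
Markowitz, H., 1952. Portfolio selection. Journal of Finance 7, 77--91.

\bibitem[Merton(1972)]{merton}
Merton, R.C., 1972. An analytic derivation of the efficient portfolio frontier. Journal of Financial and Quantitative Analysis 7, 1851--1872.

\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

\bibitem[Shao et~al.(2025)]{SXZ25}
Shao, G., Xu, Z.Q., Zhang, Q., 2025. Competitive optimal portfolio selection under mean-variance criterion. arXiv:2511.05270.

\bibitem[Zalewska(2017)]{Z17}
Zalewska, A.P., 2017. CoVaR-based portfolio selection. arXiv:1703.01465.

\bibitem[Zalewska(2018)]{Z18}
Zalewska, A., 2018. On peculiarities of CoVaR-based portfolio selection. Applicationes Mathematicae 45, 181--197.

\end{thebibliography}

\end{document}
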